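# Multilevel gossip for tracking Brownian reactive power demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gossip-like reactive power compensation algorithm of Bolognani and Zampieri when demands vary in time. We use the linearized loss model on a radial or meshed grid with $N$ compensators. Demands are independent Brownian motions, there are no operating limits, the grid settles instantly, and a controller may take $\rho$ scalar voltage readings per unit time on average. With exact readings, the least average excess loss of any controller is $S^2/(2\rho)$, for an explicit spectral quantity $S$. Our main result is that the original memoryless pair update, run in cascades on a multilevel schedule designed offline, comes within a factor $14\kappa$ of this optimum on every grid. The parameter $\kappa$ describes the placement of the loads. It is $1$ if they are located at compensators, and at most $2$ if every junction hosts a compensator. A damped version with independent clocks loses a further factor $O(\log N)$. With noisy pair readings it is still within $O(\log N)$ of optimal if there is one load at each compensator and all have the same variance. Long-distance links are essential: on a uniform line the optimal loss is of order $N^2\log^2N/\rho$, while every policy that acts through $\rho$ neighbor exchanges per unit time has loss at least $2N^3/(27\rho)$.

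## 1 Introduction

An optimization algorithm that controls a physical network never terminates. The network is disturbed while the agents work, so the relevant measure of performance is the average distance from a moving optimum, for a given amount of sensing and communication.

For reactive power compensation in microgrids, Bolognani and Zampieri [6] proposed an algorithm in which small groups of compensators compare voltages and shift reactive power among themselves. With constant demands, they observed that long-distance links slow it down. They later showed that on radial grids the best performance comes from cooperation between electrical neighbors [7]. The conclusion of [6] leaves open the design of the communication graph and the extension to varying demands, operating limits and filtered measurements.

Dynamic compensation was analyzed in [5], and [12] bounds the tracking error of a gradient projection controller. These works evaluate given algorithms. We know of no earlier result that determines the best achievable tracking performance, or that says whether gossip can approach it. This is not obvious, because the optimal controller measures and actuates the whole grid at once, while a gossip step involves two agents and has no memory.

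In this work we answer both questions for Brownian demands without operating limits. Section 2 sets up the model. In Section 3 we arrange the compensators in nested levels and pair those that are neighbors within a level. In Section 4 we compute the optimal cost with exact readings, and prove that the pair update of [6] attains it up to a factor $14\kappa$. The size, topology and resistances of the grid enter this factor only through the load placement parameter $\kappa$.

Section 5 treats independent clocks and measurement noise. In Section 6 we show that neighbor gossip can lose a factor of order $N$, so the design rule for constant demands does not carry over. We also give a logarithmic guarantee against time-triggered pair policies that holds for every placement of the loads.

Several ingredients come from elsewhere. For independent sources, the optimal cost reduces to the square-root rule of broadcast scheduling [1]. For correlated sources monitored by a central Kalman filter, [14] gives upper and lower bounds whose ratio depends on the correlations. Sampling links by effective resistance comes from [15] and has been used for consensus in [9]. Our levels are determinantal samples, as in column subset selection [10] and graph coarsening [3]. The order of the updates is modeled on full multigrid [8].

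## 2 Problem description

Consider a connected grid with positive line resistances. The compensators are at buses $\mathcal C=\{1,\dots,N\}$. As in [7], the connection to the main grid is an additional compensator, numbered $0$, which closes the power balance.

Let $G$ be the inverse of the conductance Laplacian with row and column $0$ removed. Net reactive injections $s$ cause losses $s^TGs$. On a tree this is the cost of [6]. On a meshed grid with uniform inductance/resistance ratio it is the approximation derived in [7].

Let $q\in\mathbb R^N$ be the injections of the compensators and $w_l$ the demand at bus $l$. Set
$$M=G_{\mathcal{CC}},\qquad a_l=M^{-1}G_{\mathcal Cl},\qquad q^*=\sum_lw_la_l,\qquad x=q-q^*.$$
The losses exceed their minimum over $q$ by $\|x\|_M^2=x^TMx$. The voltage signal is $u=Mx$, with $u_0=0$. The entry $a_l(h)$ is the probability that the random walk on the grid, started at $l$, first meets $\mathcal C\cup\{0\}$ at $h$.

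**Assumption 1.** *The demands are $w_l(t)=\sigma_lW_l(t+1)$ for $t\ge0$, where the $W_l$ are independent standard Brownian motions. The injections are unconstrained, $q(0)=0$, and $u=Mx$ holds at all times.*

Thus $q^*$ is a Brownian motion with covariance $Q=\sum_l\sigma_l^2a_la_l^T$ per unit time. We assume $Q\neq0$ and define
$$C=M^{1/2}QM^{1/2},\qquad S=\operatorname{tr}C^{1/2}.$$

Let $\delta_h$ be the $h$-th coordinate vector, with $\delta_0=0$, and let $b_{hk}=\delta_h-\delta_k$. Then $R_{hk}=b_{hk}^TMb_{hk}$ is the effective resistance between $h$ and $k$. For a cluster of two nodes, the update of [6] is
$$q\leftarrow q-\frac{u_h-u_k}{R_{hk}}\,b_{hk}.\tag{1}$$

A *reading* is the observation of one scalar $b^Tu(t)$, for any vector $b$. It is a *pair reading* if $b=b_{hk}$. Readings are exact unless stated otherwise. We count every reading: in [6] an isolated voltage carries an unknown common offset, so useful information comes only from comparisons between agents.

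A *policy* chooses the time and vector of each reading, and the value of $q(t)$, from the readings already taken and from independent randomization. It may know $M$ and $Q$, be centralized, and have unlimited memory. It may perform several readings and updates in succession at one instant. If it takes $m(T)$ readings up to time $T$, its *rate* is $\limsup_T\mathbb E\,m(T)/T$ and its *cost* is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|x(t)\|_M^2\,dt .$$

Finally, let $d$ be the largest number of nonzero entries of a vector $a_l$ with $\sigma_l>0$. Let $\gamma\in[0,1]$ be the largest number such that $\sigma_h^2\ge\gamma\sum_l\sigma_l^2a_l(h)$ for all $h\in\mathcal C$. Define
$$\kappa=\min\{d,1/\gamma\}.$$
If all fluctuating loads are at compensators, then $\kappa=1$. If every bus of degree at least three hosts a compensator, then $\kappa\le2$ wherever the loads are. Also, $\kappa$ is bounded if the load at each compensator accounts for a fixed fraction of the variance that this compensator serves.

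## 3 Multilevel problem decomposition

For $V\subseteq\mathcal C$, let $U_V$ be the space of vectors supported on $V$, and let $P_V$ be the $M$-orthogonal projection onto it. Let $L_V$ be the matrix $(M_{VV})^{-1}$, padded with zeros. Then $P_V=L_VM$.

The matrix $L_V$ is the grounded Laplacian of the Kron reduction of the grid to $V\cup\{0\}$ (see [11]). Therefore
$$L_V=\sum_{\{h,k\}\subseteq V\cup\{0\}}c^V_{hk}\,b_{hk}b_{hk}^T,\qquad c^V_{hk}\ge0,$$
and we have Foster's identity $\sum c^V_{hk}R_{hk}=\operatorname{tr}P_V=|V|$. On a line, for instance, $c_{hk}^V>0$ exactly when $h$ and $k$ are consecutive members of $V\cup\{0\}$. We call $h,k$ *neighbors* if $c^{\mathcal C}_{hk}>0$.

A *stage on* $V\ne\emptyset$ consists of $|V|$ successive updates (1), with pairs drawn independently with probabilities $c^V_{hk}R_{hk}/|V|$.

**Lemma 2.** *A stage on $V$ takes $x$ to a state $x'$ such that $x'-x\in U_V$ and $\mathbb E\|P_Vx'\|_M^2\le e^{-1}\|P_Vx\|_M^2$.*

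*Proof.* Each update moves $x$ within $U_V$ and lowers $\|x\|_M^2$ by $(b_{hk}^Tu)^2/R_{hk}$. It therefore lowers $\|P_Vx\|_M^2$ by the same amount. The mean decrease is $u^TL_Vu/|V|=\|P_Vx\|_M^2/|V|$, and $(1-1/|V|)^{|V|}\le e^{-1}$. □

The part of the disturbance that the nodes of $V$ cannot correct accumulates at rate
$$D(V)=\operatorname{tr}\big(M(I-P_V)Q\big)=\sum_l\sigma_l^2\operatorname{dist}_M(a_l,U_V)^2.$$
This is nonincreasing in $V$ and nondecreasing in $Q$.

A *ladder* is a nested sequence of sets $V_j\subseteq V_{j+1}\subseteq\mathcal C$, $j\in\mathbb Z$, together with times $\tau_j=\tau_1e^{j-1}$. We require $V_j=\emptyset$ for all sufficiently small $j$ and $V_j=\mathcal C$ for all sufficiently large $j$. After a shift of indices, $V_1$ is the first nonempty set. Put
$$A=\sum_{j\in\mathbb Z}\frac{|V_j|}{\tau_j},\qquad B=\sum_{j\in\mathbb Z}\tau_jD(V_j).$$
By rescaling the times we can give $A$ any positive value without changing $AB$.

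**Lemma 3.** *There is a ladder with $AB\le2.48\,\kappa S^2$. This remains true if $M$ is replaced by any positive definite matrix in the definitions of $D$ and $S$, with $Q$ and $\kappa$ unchanged.*

*Proof.* We first prove the bound with $d$ in place of $\kappa$. Let $f_l=\sigma_la_l$, and let $H$ be the Gram matrix with entries $f_l^TMf_{l'}$. Its nonzero eigenvalues $\mu_i$ are those of $C$. Set
$$\psi(\tau)=\sum_i\frac{\mu_i}{1+\tau^2\mu_i},\qquad\text{so that}\qquad\int_0^\infty\psi(\tau)\,d\tau=\frac\pi2S.$$
If $\tau_j=e^{j+\theta}$, the average of $\sum_j\tau_j\psi(\tau_j)$ over $\theta\in[0,1]$ equals this integral. Fix a $\theta$ for which the sum is at most $\pi S/2$.

Let $\Lambda_j$ be a random set of loads with
$$\mathbb P[\Lambda_j=\Lambda]=\frac{\tau_j^{2|\Lambda|}\det H_{\Lambda\Lambda}}{\det(I+\tau_j^2H)}.$$
It is determinantal with kernel $\tau_j^2H(I+\tau_j^2H)^{-1}$, so $\mathbb E|\Lambda_j|=\tau_j^2\psi(\tau_j)$. For $l\notin\Lambda$ and $\Lambda'=\Lambda\cup\{l\}$ we have
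$$\det H_{\Lambda'\Lambda'}=\det H_{\Lambda\Lambda}\cdot\operatorname{dist}_M\big(f_l,\operatorname{span}\{f_i:i\in\Lambda\}\big)^2.$$
Summing over $\Lambda$ and $l$ counts each set $\Lambda'$ exactly $|\Lambda'|$ times. This gives the known identity (see [10])
$$\mathbb E\sum_l\operatorname{dist}_M\big(f_l,\operatorname{span}\{f_i:i\in\Lambda_j\}\big)^2=\tau_j^{-2}\,\mathbb E|\Lambda_j|=\psi(\tau_j).$$

If two commuting kernels satisfy $0\preceq K_1\preceq K_2\preceq I$, the determinantal measure of $K_2$ stochastically dominates that of $K_1$ [13, Section 8]. By Strassen's theorem we can then couple consecutive sets so that $\Lambda_j\subseteq\Lambda_{j+1}$. We join these couplings into a Markov chain indexed by $\mathbb Z$.

Let $V_j$ be the union of the supports of the $f_l$ with $l\in\Lambda_j$. Then $\mathbb E|V_j|\le d\tau_j^2\psi(\tau_j)$ and $\mathbb ED(V_j)\le\psi(\tau_j)$, so $\mathbb E[A/d+B]\le\pi S$. Some outcome satisfies $A/d+B\le\pi S$, and hence $AB\le d\pi^2S^2/4$.

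Since $A$ is finite, $V_j$ is empty for all sufficiently small $j$. Replacing $V_j$ by $\mathcal C$ for all sufficiently large $j$ increases $A$ arbitrarily little and does not increase $B$. As $\pi^2/4<2.48$, the bound with $d$ follows.

Now let $\gamma>0$ and $\bar Q=\operatorname{diag}(\sum_l\sigma_l^2a_l)$. The entries of $a_l$ are nonnegative with sum at most $1$, so $a_la_l^T\preceq\operatorname{diag}(a_l)$. Also $Q\succeq\operatorname{diag}(\sigma_h^2)_{h\in\mathcal C}$. Hence $Q\preceq\bar Q\preceq Q/\gamma$. Apply the first part to $\bar Q$, with vectors $f_l$ that have one nonzero entry each. Passing from $Q$ to $\bar Q$ does not decrease $D$, and multiplies $S^2$ by at most $1/\gamma$. The argument used only positive definiteness of $M$. □

Given a ladder, the *cascade algorithm* performs the following steps at each tick of a Poisson clock of rate $1/\tau_1$:

i) set $j=1$;

ii) execute a stage on $V_j$;

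iii) with probability $1/e$, increase $j$ by one and return to ii); otherwise stop.

Stage $j$ is executed at rate $1/\tau_j$, so the algorithm has rate $A$. Its schedule does not depend on the measurements. Each update uses only one voltage difference and one effective resistance.

For the analysis, write $P_j=P_{V_j}$ and
$$E_j(x)=\|(P_j-P_{j-1})x\|_M^2,\qquad\Phi(x)=\sum_{j\ge1}\tau_jE_j(x).$$
Then $\sum_jE_j(x)=\|x\|_M^2$. The demands increase $\Phi$ at the expected rate
$$\sum_{j\ge1}\tau_j\big(D(V_{j-1})-D(V_j)\big)=(e-1)B.\tag{2}$$

The gossip algorithms in this paper are linear jump diffusions with finite second moments. For such a process, Dynkin's formula and $\Phi\ge0$ give the following *drift criterion*: if the expected rate of change of $\Phi$ at $x$ is at most $\alpha-\beta\|x\|_M^2$, with $\beta>0$, then $J\le\alpha/\beta$.

## 4 Tracking results

We first compute the benchmark.

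**Theorem 4.** *Under Assumption 1 and with exact readings, the minimum cost over all policies of rate at most $\rho$ is*
$$J^*=\frac{S^2}{2\rho}.$$
*The bound $J\ge J^*$ also holds if the readings have independent Gaussian errors.*

*Proof.* The policy knows $q$, so each reading is a scalar linear observation of $q^*$, chosen on the basis of past observations. The conditional law of $q^*(t)$ is therefore Gaussian, with a covariance $\Sigma(t)$ given by the Kalman recursion. Between readings $\dot\Sigma=Q$, and a reading subtracts a positive semidefinite matrix of rank at most one. Moreover $\mathbb E\|x\|_M^2\ge\mathbb E\operatorname{tr}(M\Sigma)$.

The range of $M^{1/2}\Sigma M^{1/2}$ lies in that of $C$. On the latter define
$$Z=C^{-1/4}M^{1/2}\Sigma M^{1/2}C^{-1/4}.$$
Then $\operatorname{tr}(C^{1/2}Z)=\operatorname{tr}(M\Sigma)$, and $\dot Z=C^{1/2}$ between readings.

For $a>0$, let $\varphi(0)=0$ and $\varphi'(z)=\max\{a-z,0\}$. On $[0,\infty)$ the function $\varphi$ is nondecreasing, with values in $[0,a^2/2]$. Since $\varphi'(Z)\succeq aI-Z$, between readings we have
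$$\frac{d}{dt}\operatorname{tr}\varphi(Z)=\operatorname{tr}\big(\varphi'(Z)C^{1/2}\big)\ge aS-\operatorname{tr}(M\Sigma).$$
At a reading the old and new eigenvalues of $Z$ interlace, so $\operatorname{tr}\varphi(Z)$ falls by at most $a^2/2$. As $0\le\operatorname{tr}\varphi(Z)\le Na^2/2$, we obtain
$$\int_0^T\operatorname{tr}(M\Sigma)\,dt\ge aST-\frac{a^2}{2}\big(m(T)+N\big).$$
Thus $J\ge aS-\rho a^2/2$, and $a=S/\rho$ gives $J\ge J^*$.

For attainment, let $v_i$ be orthonormal eigenvectors of $C$ with eigenvalues $\mu_i>0$. Read the coordinate $v_i^TM^{1/2}x=(M^{-1/2}v_i)^Tu$ periodically, with period $T_i=S/(\rho\sqrt{\mu_i})$. Reset it to zero each time, leaving the other coordinates unchanged. The rate is $\sum_i1/T_i=\rho$ and the cost is $\sum_i\mu_iT_i/2=J^*$. □

In general, every step of this optimal policy involves all compensators. We can now state the main result.

**Theorem 5.** *Under Assumption 1 and with exact readings, the cascade algorithm on any ladder has rate $A$ and cost at most $eB$. Consequently, on every grid and for every $\rho>0$, there is a cascade algorithm of rate $\rho$ with*
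$$J\le\frac{7\kappa S^2}{\rho}=14\,\kappa\,J^*.$$

*Proof.* Consider a cascade that starts at $x$, and let $x^{(j)}$ be the state after stage $j$. The stages before $j$ move the state within $U_{V_{j-1}}$, so they leave $E_j$ unchanged. Lemma 2 gives
$$\mathbb E\|P_jx^{(j)}\|_M^2\le e^{-1}\Big(\mathbb E\|P_{j-1}x^{(j-1)}\|_M^2+E_j(x)\Big).$$
By induction, $\mathbb E\|P_jx^{(j)}\|_M^2\le\sum_{i=1}^je^{-(j-i+1)}E_i(x)$.

A cascade that stops after stage $j$ leaves $E_i$ unchanged for $i>j$. Since $\tau_i\le\tau_j$ for $i\le j$,
$$\mathbb E\Phi(x^{(j)})-\Phi(x)\le\sum_{i=1}^j\big(\tau_je^{-(j-i+1)}-\tau_i\big)E_i(x).$$
Such cascades occur at rate $(1-e^{-1})/\tau_j$. Multiply by this rate and sum over $j$. The coefficient of $E_i(x)$ becomes
$$(1-e^{-1})\sum_{j\ge i}\big(e^{-(j-i+1)}-e^{-(j-i)}\big)=-(1-e^{-1}).$$
Together with (2), the expected rate of change of $\Phi$ is at most
$$(e-1)B-(1-e^{-1})\|x\|_M^2.$$
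The drift criterion gives $J\le eB$. Finally, take the ladder of Lemma 3, scale it so that $A=\rho$, and use $2.48\,e<7$. □

The proof explains the order of the stages. A stage on a large set can turn coarse error, which would have been corrected soon, into fine error, which survives for a long time. Running the coarser stages first makes this transfer geometrically summable over the levels.

The updates within a stage can also be made simultaneous.

**Corollary 6.** *In the setting of Theorem 5, each stage on $V_j$ can be replaced by one simultaneous linear exchange over at most $9|V_j|$ fixed pairs. At rate $\rho$, this achieves $J\le61\kappa S^2/\rho$.*

*Proof.* By [4], a weighted graph on $k+1$ vertices with Laplacian $L$ has a reweighted subgraph with at most $9k$ edges whose Laplacian satisfies $L\preceq\hat L\preceq4L$. Apply this to $L_{V_j}$, and use the step $q\leftarrow q-\frac25\hat Lu$.

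The operator $\hat LM$ is self-adjoint for the $M$ inner product and lies between $P_j$ and $4P_j$. The step therefore moves $x$ within $U_{V_j}$ and multiplies $\|P_jx\|_M^2$ by at most $9/25<1/e$. The proof of Theorem 5 applies with rate at most $9A$, and $9\cdot2.48\,e<61$. □

## 5 Independent clocks and noisy readings

In [6] the clusters are triggered independently, without cascades. We now return to that setting. We also allow each pair reading to have an independent centered Gaussian error of variance $\varepsilon^2$. This produces a second lower bound.

**Proposition 7.** *Under Assumption 1, every policy that takes such noisy pair readings at rate at most $\rho$ satisfies*
$$J\ge\varepsilon\,(\det Q)^{1/(2N)}\,\frac{N^{3/2}}{\sqrt{2\rho}}.$$

*Proof.* We may assume $\varepsilon>0$ and $Q\succ0$. Then the conditional covariance $\Sigma$ is positive definite. Let $\Psi=\operatorname{tr}(M^{-1}\Sigma^{-1}M^{-1})$. A reading adds $Mb_{hk}b_{hk}^TM/\varepsilon^2$ to $\Sigma^{-1}$, so it raises $\Psi$ by at most $2/\varepsilon^2$.

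Between readings, two applications of the arithmetic-geometric mean inequality give
$$-\dot\Psi=\operatorname{tr}(M^{-1}\Sigma^{-1}Q\Sigma^{-1}M^{-1})\ge\frac{N(\det Q)^{1/N}}{\det(M\Sigma)^{2/N}}\ge\frac{N^3(\det Q)^{1/N}}{(\operatorname{tr}M\Sigma)^2}.$$
Since $\Psi\ge0$, the long-run average of $\mathbb E(\operatorname{tr}M\Sigma)^{-2}$ is at most $2\rho/(\varepsilon^2N^3(\det Q)^{1/N})$. Jensen's inequality completes the proof. □

From now on let $n=1+\lceil\ln N\rceil$.

**Theorem 8.** *Under Assumption 1, for every grid, $\rho>0$ and $\varepsilon\ge0$, there is a memoryless pair gossip algorithm with independent Poisson clocks, fixed gains and rate at most $\rho$, such that*
$$J\le\frac{14\,n\kappa S^2}{\rho}+8\varepsilon\,(\operatorname{tr}Q^{1/2})\sqrt{\frac{n\kappa N}{\rho}}.$$
*If the fluctuating loads are one at each compensator, all with the same variance, this is at most $40n$ times the cost of any policy that takes pair readings with the same noise at rate at most $\rho$.*

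*Proof.* We design the algorithm for a fictitious grid, in which every compensator in $\mathcal C$ is attached through an additional resistance $r\ge0$. Its matrix is $\tilde M=M+rI$, and tildes denote quantities computed from $\tilde M$. The measured signal is still $u=Mx$.

Take a ladder for $\tilde M$ and $Q$ with $AB\le2.48\kappa\tilde S^2$. Replace $V_j$ by $\mathcal C$ for $j\ge n$, and keep the symbols $A,B$ for the original values. By (2), the demands increase $\tilde\Phi$ at expected rate at most $(e-1)B$.

Put $\beta_j=1/\tau_j-1/\tau_{j+1}$ for $1\le j<n$, and $\beta_n=1/\tau_n$. For each $j\le n$, give each pair in $V_j\cup\{0\}$ a clock of rate $n\beta_j\tilde c^{V_j}_{hk}\tilde R_{hk}$. At a tick, the pair obtains a noisy reading $y$ of $u_h-u_k$ and applies
$$q\leftarrow q-\frac{y}{n\tilde R_{hk}}\,b_{hk}.$$
Since $N/\tau_n\le1/\tau_1\le A$, the total rate is
$$n\sum_{j=1}^n\beta_j|V_j|\le n(2-e^{-1})A.$$
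Scale the times so that the right side equals $\rho$.

Let $K=\sum_{j=1}^n\beta_j\tilde L_{V_j}$. The updates give $x$ the mean velocity $-KMx$. Moreover,
$$K\tilde M=\sum_{j=1}^n\frac{\tilde P_j-\tilde P_{j-1}}{\tau_j},\qquad\text{so}\qquad\tilde\Phi(x)=x^TK^{-1}x.$$
The first-order contribution of the updates to the drift of $\tilde\Phi$ is therefore $-2\|x\|_M^2$.

A pair of level $j$ has $\tilde\Phi(b_{hk})\le\tau_j\tilde R_{hk}$. Hence the second-order contribution is at most
$$\frac1n\sum_{j=1}^n\beta_j\tau_j\big(u^T\tilde L_{V_j}u+\varepsilon^2\operatorname{tr}\tilde L_{V_j}\big)\le\|x\|_M^2+\frac{\varepsilon^2N}{r}.$$
Here we used $\beta_j\tau_j\le1$, $\tilde L_{V_j}\preceq\tilde M^{-1}\preceq M^{-1}$ and $\tilde M^{-1}\preceq I/r$. If $\varepsilon=0$, we take $r=0$ and omit the last term.

The drift criterion and $2.48(e-1)(2-e^{-1})<7$ give
$$J\le\frac{7n\kappa\tilde S^2}{\rho}+\frac{\varepsilon^2N}{r}.$$
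The number $\tilde S$ is the nuclear norm of the matrix obtained by stacking $M^{1/2}Q^{1/2}$ on $\sqrt r\,Q^{1/2}$. The triangle inequality thus gives $\tilde S^2\le2S^2+2r(\operatorname{tr}Q^{1/2})^2$. Minimizing over $r$ proves the first claim, because $2\sqrt{14}<8$.

In the special case, $\kappa=1$ and $Q$ is a multiple of $I$. By Theorem 4 and Proposition 7, the ratio is at most $28n+8\sqrt{2n}\le40n$. □

On radial grids with a compensator at every junction, the neighbor graph is a tree. With exact readings, clusters of three nodes then remove the logarithm. The construction is a hierarchical basis in the sense of [16].

**Theorem 9.** *Let Assumption 1 hold, let readings be exact, and let the neighbor graph be a tree. There are $N$ clusters of at most three nodes, with independent Poisson clocks of total rate at most $\rho$ and one reading per tick, whose memoryless updates achieve $J\le22J^*$.*

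*Proof.* We have $\kappa\le d\le2$, since the compensators in the support of $a_l$ are pairwise neighbors. Take the ladder of Lemma 3 and root the tree at $0$. Close each $V_j\cup\{0\}$ under lowest common ancestors. This at most doubles $A$ and does not increase $B$, so the new ladder has $AB\le9.92S^2$.

Let $j(h)$ be the first level containing $h$. Order the compensators by $j(h)$, and by increasing depth within a level. Every initial segment, together with $0$, is closed under lowest common ancestors.

Let $W$ be the set of predecessors of $h$, and put $z_h=\delta_h-P_W\delta_h$. The $z_h$ form an $M$-orthogonal basis. Remove $W\cup\{0\}$ from the tree and consider the component containing $h$. It is adjacent to one removed node above it. It is adjacent to at most one below it, since two would have their lowest common ancestor inside the component.

The vector $P_W\delta_h$ is given by the hitting distribution of $W\cup\{0\}$ from $h$. Hence $z_h=\delta_h-\alpha\delta_k-(1-\alpha)\delta_{k'}$ for some nodes $k,k'$ and some $\alpha\in[0,1]$. At rate $1/\tau_{j(h)}$, let this cluster apply
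$$q\leftarrow q-\frac{z_h^Tu}{z_h^TMz_h}\,z_h.$$
This resets the component of $x$ along $z_h$ and preserves the others. The drift of $\Phi$ is therefore $(e-1)B-\|x\|_M^2$, and the total rate is $(1-e^{-1})A$. Scaling this rate to $\rho$ gives
$$J\le9.92(e-1)(1-e^{-1})\frac{S^2}{\rho}<\frac{11S^2}{\rho}.\qquad\square$$

## 6 Comparison of communication graphs

Throughout this section, Assumption 1 holds and readings are exact. We first bound the performance of neighbor exchanges, even when they are triggered with full knowledge of the state. The scalar version of the constant $1/6$ below appears in [2].

**Proposition 10.** *Suppose that the neighbor graph is a tree, and put $s_f^2=b_f^TMQMb_f/R_f$ for each of its edges $f$. Consider any causal controller that observes the demands continuously, but changes $q$ only by jumps along the vectors $b_f$, at total rate at most $\rho$. Then*
$$J\ge\frac{(\sum_fs_f)^2}{6\rho}.$$

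*Proof.* The sum $M^{-1}=\sum_fc^{\mathcal C}_fb_fb_f^T$ has $N$ terms, so the $b_f$ are $M$-orthogonal. The coordinates $y_f=b_f^Tu/\sqrt{R_f}$ satisfy $\sum_fy_f^2=\|x\|_M^2$. Each $y_f$ diffuses with variance rate $s_f^2$ and jumps only when edge $f$ is used.

Fix $a>0$. For $s_f>0$, let
$$g_f(y)=\frac{as_fy^2-y^4/6}{s_f^2}\quad\text{if }y^2\le3as_f,\qquad g_f(y)=\frac{3a^2}2\quad\text{otherwise}.$$
This function is $C^1$ and piecewise $C^2$. It takes values in $[0,3a^2/2]$ and satisfies $\frac12s_f^2g_f''(y)\ge as_f-y^2$ almost everywhere.

Each exchange lowers the bounded process $\sum_fg_f(y_f)$ by at most $3a^2/2$. Itô's formula therefore gives $J\ge a\sum_fs_f-3\rho a^2/2$. Take $a=\sum_fs_f/(3\rho)$. □

### 6.1 1-dimensional case

Consider the line $0,1,\dots,N$ with unit resistances and a load of unit variance at each compensator. Then $M_{hk}=\min\{h,k\}$, $Q=I$ and $\kappa=1$. The eigenvalues of $M$ give
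$$S=\sum_{i=1}^N\frac1{2\sin\frac{(2i-1)\pi}{4N+2}}=\frac N\pi\ln N+O(N).$$

The paper [6] compares three graphs on the line: *1-step*, *circle* and *complete*. For the first, the numbers $s_f^2$ are $1,\dots,N$, and Proposition 10 gives $J\ge2N^3/(27\rho)$.

For the other two, let the updates (1) have equal Poisson rates $\lambda_{hk}$ with sum $\rho$. Put $K=\sum\lambda_{hk}b_{hk}b_{hk}^T/R_{hk}$. The drift of $x^TK^{-1}x$ is at least $\operatorname{tr}K^{-1}-2\|x\|_M^2$. If $J$ is finite, then $\liminf_t\mathbb E[x^TK^{-1}x]/t=0$, so $J\ge\frac12\operatorname{tr}K^{-1}$.

For the circle, $K\preceq\frac{2\rho}{N+1}M^{-1}$ and $\operatorname{tr}M=N(N+1)/2$. For the complete graph, $\operatorname{tr}K\le4\rho(1+\ln N)/N$ and $\operatorname{tr}K^{-1}\ge N^2/\operatorname{tr}K$. Table 1 collects the resulting bounds.

| Policy | $\rho J$ |
|---|---|
| optimal centralized | $(1+o(1))\,N^2\ln^2N/(2\pi^2)$ |
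| cascade of pair updates | $\le(7+o(1))\,N^2\ln^2N/\pi^2$ |
| 1-step, any schedule | $\ge2N^3/27$ |
| circle, equal clocks | $\ge N^3/8$ |
| complete, equal clocks | $\ge N^3/(8+8\ln N)$ |

Table 1: Tracking cost on the uniform line.

The gap is larger still if the only load is at the far end, with unit variance. Then $S^2=N$ and every $s_f$ equals $1$. Neighbor exchanges cost at least $(N/3)J^*$, while a cascade costs at most $14J^*$.

### 6.2 General case

We finally consider loads for which $\kappa$ may be large. Call a controller *time-triggered* if it changes $q$ only at events involving at most two coordinates, and if the times and coordinates of these events are independent of the demands. The new values may depend on the entire past of all demands. Its rate is the average number of events per unit time. The cascade algorithm belongs to this class.

**Theorem 11.** *On any grid and for any placement of the loads, suppose that a time-triggered controller of rate at most $\rho$ has cost $J$. Then some cascade algorithm of rate $\rho$, with exact readings, has cost at most $15(n+1)J\le15(\ln N+3)J$.*

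*Proof.* Assume $J<\infty$ and let $\tau_j=e^{j-1}/(2\rho)$. For $t\ge\tau_n$, put $t_0=t$ and $t_j=t-\tau_j$ for $1\le j\le n$. Let $V_j$ be the set of coordinates scheduled in $(t_j,t]$. These sets are nested.

Condition on the schedule and on the controller's randomization, and let $\mathcal F_s$ be the history of the demands. The martingale differences
$$\xi_j=\mathbb E[x(t)\mid\mathcal F_{t_{j-1}}]-\mathbb E[x(t)\mid\mathcal F_{t_j}]$$
are orthogonal. The coordinates of $q(t)$ outside $V_j$ are $\mathcal F_{t_j}$-measurable, so
$$\xi_j+q^*(t_{j-1})-q^*(t_j)\in U_{V_j}.$$
It follows that $\mathbb E\|\xi_j\|_M^2\ge(t_{j-1}-t_j)D(V_j)$.

Now average over the schedule and over $t\in[\tau_n,T]$. Let $T\to\infty$ along a subsequence on which the law of $(V_1,\dots,V_n)$ converges. The limit law satisfies
$$J\ge\tau_1\mathbb ED(V_1)+(1-e^{-1})\sum_{j=2}^n\tau_j\mathbb ED(V_j),\qquad\mathbb E|V_j|\le2\rho\tau_j.\tag{3}$$
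It also satisfies $\mathbb P[V_1\ne\emptyset]\le\rho\tau_1=1/2$, so $\tau_1D(\emptyset)\le2J$.

Complete the ladder with $V_j=\emptyset$ for $j\le0$ and $V_j=\mathcal C$ for $j>n$. Then
$$\mathbb EA\le2\rho(n+1),\qquad\mathbb EB\le\frac{2J}{e-1}+\frac{eJ}{e-1}.$$
By the Cauchy–Schwarz inequality, some outcome has $AB\le\mathbb EA\cdot\mathbb EB$. Scale this ladder to rate $\rho$. By Theorem 5 its cost is at most $eAB/\rho$, and $2e(e+2)/(e-1)<15$. □

Inequality (3) holds for every choice of $\tau_1$, and it shows that the factor $\kappa$ in Theorem 5 cannot be removed. Place one load of unit variance at a hub. Join the hub to bus $0$ by a unit resistance, and to each compensator by a resistance $N$. Then
$$\kappa=N,\qquad D(V)=\frac{N}{N+|V|}-\frac12,\qquad S^2=D(\emptyset)=\frac12.$$
With $\tau_1=N/(4\rho)$, inequality (3) and convexity give $J\ge N/(24\rho)=\kappa J^*/6$ for every time-triggered controller of rate at most $\rho$.

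## 7 Conclusion

For Brownian demands, exact readings and bounded $\kappa$, the pair update of [6] is optimal up to a constant factor on every grid, provided that it is suitably scheduled. In this setting, memory and central coordination of the control actions can save at most a factor $14\kappa$. The rule of pairing electrical neighbors remains useful, but it has to be applied at every level of a hierarchy of reduced grids, with the coarse levels active most often.

We have not shown that the logarithms in Theorems 8 and 11 are necessary. The ladder is designed offline from the grid and the demand variances, and learning it online is open. Operating limits, delays and the nonlinear power flow equations are also outside the results proved here.
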